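# Making Any Bandit Algorithm Replicable at Optimal Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit algorithm is $\rho$-replicable if two executions with a common seed and independent feedback take identical actions throughout with probability at least $1-\rho$. Existing algorithms of this kind are designed one model at a time. We give a black-box reduction. From any bandit learner and an ordinary online regression oracle with cumulative error $D$, it builds a $\rho$-replicable learner that is slower by a factor $\widetilde{\mathcal O}(D^2/\rho^2)$. This factor is optimal in the worst case, up to logarithms. As a consequence, the minimax regret of replicable contextual bandits and contextual dueling bandits with $K$ arms and a function class $\mathcal F$ is $\widetilde\Theta(\min\{T,\sqrt{KT\log^3|\mathcal F|}/\rho\})$, with no transitivity or Condorcet assumption. With fixed arms and no oracle, the worst-case price is cubic: $n$ rounds become $\widetilde\Theta(n^3/\rho^2)$. In particular, regret $\sqrt T$ can always be turned into replicable regret $\mathcal O(T^{5/6}\rho^{-1/3})$, and the exponent $5/6$ cannot be improved.

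## 1 Introduction

Bandit algorithms decide which data are collected. They choose the rankers compared in a search experiment (Yue et al., 2012) and the alternatives shown to annotators when a model is trained from human preferences (Christiano et al., 2017). In such applications, feedback depends on a context through a rich model, and preferences need not be transitive (Dudík et al., 2015). The theory handles this generality by reductions. An online regression method for the model can be turned into a contextual bandit algorithm (Foster and Rakhlin, 2020) or a contextual dueling bandit algorithm (Saha and Krishnamurthy, 2022).

These algorithms react to every noisy observation, so repeating an experiment generally produces a different experiment. Impagliazzo et al. (2022) introduced *replicability* to control such variation, and Esfandiari et al. (2023) adapted it to bandits by requiring two executions with a shared seed to agree on their whole action sequence.

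Replicable algorithms are now known for $K$-armed, linear, and generalized linear rewards (Esfandiari et al., 2023; Komiyama et al., 2024; Deb et al., 2026a) and for constrained bandits (Bollini et al., 2026). Deb and Banerjee (2026) determine the worst-case dependence of gap-dependent regret on $K$. Our starting point is the work of Deb et al. (2026b), who give replicable dueling algorithms for transitive and for linear preferences. They ask about neural models, weaker notions of a winner, safety constraints, and active preference collection, and they expect the neural case to need replicable neural estimators. Each of these algorithms is tailored to its model. We ask whether replicability can be added to an arbitrary algorithm, and at what price.

**Table 1.** Expected regret under $\rho$-replicability. Here $H$ is the sum of inverse gaps, $d$ is the dimension, and $\mathrm{Cost}_n$ is the root-mean-square regret of the original learner over $n$ rounds. Tildes hide logarithmic factors, and lower bounds are worst-case statements.

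| Work | Setting | Approach | Regret |
|---|---|---|---|
| Deb and Banerjee (2026) | $K$-armed rewards | Joint elimination | $\widetilde\Theta(KH/\rho^2)$ |
| Deb et al. (2026b) | Strongly transitive dueling | Elimination | $\widetilde{\mathcal O}(K^2H/\rho^2)$ |
| Deb et al. (2026a,b) | Linear rewards or preferences | Batching and rounding | $\widetilde{\mathcal O}(d^3\sqrt T/\rho)$ |
| **Theorem 3.1** | Any learner, oracle error $D$ | Simulation | $32m\,\mathrm{Cost}_{\lceil T/m\rceil}$, $m=\widetilde{\mathcal O}(D^2/\rho^2)$ |
| **Theorems 4.1, 4.2** | Contextual rewards or preferences | Simulation | $\widetilde\Theta(\sqrt{KT\log^3\lvert\mathcal F\rvert}/\rho)$ |
| **Theorems 5.1, 5.2** | Fixed arms, ordinary regret $T^\alpha$ | Repetition | $\widetilde\Theta(T^{(2+\alpha)/3}\rho^{-2(1-\alpha)/3})$ |

**Contributions.** We determine the worst-case price of making a bandit algorithm replicable, both with and without a regression oracle.

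1. **A general reduction.** Our algorithm, RepSim, makes any learner replicable with slowdown $\widetilde{\mathcal O}(D^2/\rho^2)$. Neither the learner nor the oracle needs to be stable or batched. The guarantee covers all nonnegative costs at once, including regret, unsafe actions, and annotation requests.
2. **Minimax regret for general function classes.** For contextual rewards and arbitrary contextual preferences, the optimal replicable regret is $\widetilde\Theta(\min\{T,\sqrt{KT\log^3|\mathcal F|}/\rho\})$. The lower bound shows that the slowdown of RepSim is optimal up to logarithms.
3. **A cubic law.** With fixed arms, any $n$-round algorithm can be made replicable in $\mathcal O(n^3/\rho^2)$ rounds. We construct dueling problems on which this is necessary up to logarithms. Replicability can therefore change the exponent of $T$ in a stochastic bandit problem.

**Challenges and techniques.** An arbitrary learner may change its behavior after any bit of feedback, so both executions must feed it identical bits. Agreeing on each bit separately spends too much of the replicability budget. RepSim instead feeds the learner synthetic bits, drawn with the shared seed from a copy of the oracle that has seen only synthetic data. Real data are used only to decide when a stretch of synthetic feedback ends and whether it is kept. The expected number of stretches is $\mathcal O(D)$.

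Rejection sampling over stretches of constant divergence comes from interactive compression (Barak et al., 2010). Shared-randomness sampling was used for replicability by Bun et al. (2023), and running a learner on blocks is also standard (Arora et al., 2012). Two further difficulties arise here. First, rejected stretches are actually played, so they incur regret and must themselves be replicated. We control their cost by a representation in which acceptance is decided before a stretch starts. Second, both executions must end each stretch in the same round without seeing future contexts. We use a stopping probability that grows exponentially in the absolute log-likelihood ratio. As in Deb et al. (2026b), we compare both executions with a reference execution that knows the true means.

Our lower bounds use the interpolation argument of Impagliazzo et al. (2022), which Komiyama et al. (2024) and Deb and Banerjee (2026) developed for bandits. The closest earlier result is that of Banihashem et al. (2026). They show that replication failures accumulate when problems are posed sequentially and each must be answered before the next is revealed. We prove an accumulation bound for regret. We also show that a single preference matrix can force this sequential structure, even though all arms are available from the start.

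**Open Problem:** Our bounds are tight in the worst case over classes. Which property of an individual class determines its optimal slowdown remains open (Section 6).

## 2 Preliminaries

We consider a known horizon $T$, a context set $\mathcal X$, an action set $\mathcal A$, and a known class $\mathcal F$ of functions $f:\mathcal X\times\mathcal A\to[\frac14,\frac34]$. An *instance* consists of an unknown $f\in\mathcal F$ and contexts $x_1,\dots,x_T$, which are fixed in advance and revealed one at a time. In round $t$, the algorithm chooses $a_t$ and observes a fresh bit $O_t\sim\mathrm{Ber}(f(z_t))$, where $z_t:=(x_t,a_t)$. We speak of *fixed arms* when there is only one context. All spaces are standard Borel, all maps are measurable, and logarithms are natural.

The range $[\frac14,\frac34]$ is a normalization. Any feedback $O\in[0,1]$ can be replaced by a $\mathrm{Ber}(\frac14+\frac O2)$ bit, which halves all reward and preference gaps. Guarantees assumed of a learner refer to this normalized problem. The extra coins may come from the shared seed, because our upper bounds do not use independence between executions.

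**Rewards, preferences, and regret.** In the *dueling model*, actions are pairs $(i_t,j_t)\in[K]^2$ and $f(x,i,j)+f(x,j,i)=1$. We put $G_x(i,j):=f(x,i,j)-\frac12$. In the *reward model*, actions are arms and $G_x(i,j):=f(x,i)-f(x,j)$. A pull of arm $i$ is recorded as $i_t=j_t=i$. In both models, let
$$r_t(k):=\tfrac12\big(G_{x_t}(k,i_t)+G_{x_t}(k,j_t)\big).$$
If $w_t$ is a best arm, meaning $G_{x_t}(w_t,\cdot)\ge0$, the expected regret is $R_T:=\mathbb E\sum_t r_t(w_t)$. General preferences need not have a best arm. Following Saha and Krishnamurthy (2022), we then use the best-response regret
$$R_T^{\mathrm{br}}:=\mathbb E\sum_{t=1}^T\max_{k}\mathbb E\big[r_t(k)\mid (z_s,O_s)_{s<t}\big].$$
Whenever $R_T$ is defined, $R_T\le R_T^{\mathrm{br}}$.

**Replicability.** We use the notion of Esfandiari et al. (2023) and Deb et al. (2026b).

**Definition 2.1 (Trajectory replicability).** An algorithm is $\rho$-replicable if, on every instance, two executions with the same seed and independent feedback noise satisfy
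$$\Pr\big(a_t^{(1)}=a_t^{(2)}\text{ for all }t\le T\big)\ge1-\rho.$$

**Learners and costs.** A *history* is a finite list of pairs $(z,y)$ with $y\in\{0,1\}$. A *learner* is a rule $\mathsf{Alg}(\cdot\mid h,x)$ giving the law of the next action. Every randomized algorithm has such a description.

An *$f$-process* is a random history $(z_s,y_s)_{s\le\ell}$, with prefixes $h_s$, such that $\Pr(y_s=1\mid h_{s-1},z_s)=f(z_s)$. It is a *run* of $\mathsf{Alg}$ if, in addition, $a_s$ has law $\mathsf{Alg}(\cdot\mid h_{s-1},x_s)$ given $(h_{s-1},x_s)$. The contexts of a run may be chosen adaptively.

A *cost* is a bounded function $c(h,z)\ge0$, which may depend on $f$. Define
$$\mathrm{Cost}_n(c):=\sup_{\text{runs of length }n}\Big\|\sum_{s\le n}c(h_{s-1},z_s)\Big\|_2,\qquad \|X\|_2:=(\mathbb EX^2)^{1/2}.$$
If $c\le1$ and the total cost is at most $C$ with probability $1-n^{-2}$ in every run, then $\mathrm{Cost}_n(c)\le C+1$.

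## 3 Replicable Simulation of Arbitrary Learners

The reduction accesses the class only through an online regression oracle.

**Assumption 3.1 (Regression oracle).** There are a deterministic predictor $\mathsf{Or}(h,z)\in[\frac14,\frac34]$ and known numbers $D_\ell\ge1$ such that, for every $f\in\mathcal F$ and every $f$-process of length $\ell$,
$$\mathbb E\exp(\mathrm{Err}/D_\ell)\le e,\qquad \mathrm{Err}:=\sum_{s\le\ell}\big(\mathsf{Or}(h_{s-1},z_s)-f(z_s)\big)^2.$$

Any deterministic forecaster with square-loss regret at most $r_\ell$ against $\mathcal F$ gives $D_\ell=2\max\{1,r_\ell\}$ (Lemma A.1). Exponential weights has $r_\ell\le2\log|\mathcal F|$. For bounded $d$-dimensional linear classes, the Vovk–Azoury–Warmuth forecaster has $r_\ell=\mathcal O(d\log(2\ell))$. See Cesa-Bianchi and Lugosi (2006, Chapters 3 and 11). Since a short process can be extended, $D_T$ is valid for every $\ell\le T$.

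**Why synthetic feedback?** Suppose the learner receives one label per block of $m$ rounds, for $n$ blocks. At randomly selected rounds, one per block, the oracle's total squared error is about $D_T/m$. Thresholding each prediction with a shared uniform variable gives a disagreement bound of order $\sqrt{nD_T/m}$. This turns $\sqrt n$ regret into $T^{3/4}$. Our algorithm replaces the factor $n$ by $D_n$, up to logarithms.

**Algorithm and parameters.** Fix positive integers $m,n$ with $mn\ge T$. Split $[T]$ into $B:=\lceil T/m\rceil\le n$ consecutive blocks $I_1,\dots,I_B$, all of length $m$ except possibly the last. Write $p[1]:=p$ and $p[0]:=1-p$, and set
$$\lambda:=2\log(2n),\qquad \phi(L):=\min\big\{1,e^{\lambda(|\log L|-1)}\big\}.$$
The algorithm keeps a saved synthetic history $h$, a working synthetic history $H$, and a likelihood ratio $L$. The blocks between consecutive resets of $L$ form a *trial*. Every random choice uses its own independent part of the seed, indexed by round or by block.

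> **Algorithm 1. RepSim: replicable simulation**
>
> 1. Set $h\gets\varnothing$, $H\gets\varnothing$, $L\gets1$. For $b=1,\dots,B$, perform lines 2–7.
> 2. For each $t\in I_b$: draw $a_t\sim\mathsf{Alg}(\cdot\mid H,x_t)$, compute $\widehat f_t\gets\mathsf{Or}((z_s,O_s)_{s<t},z_t)$, play $a_t$, and observe $O_t$.
> 3. Draw a uniform *mark* $t_b\in I_b$. If $b=B$, stop.
> 4. Set $\widehat p_b\gets\widehat f_{t_b}$ and $q_b\gets\mathsf{Or}(H,z_{t_b})$.
> 5. Draw a *label* $Y_b\sim\mathrm{Ber}(q_b)$ and append $(z_{t_b},Y_b)$ to $H$.
> 6. Set $L\gets L\,\widehat p_b[Y_b]/q_b[Y_b]$. Draw $U_b,V_b\sim\mathrm{Unif}[0,1)$.
> 7. If $U_b<\phi(L)$, end the trial: *keep* it ($h\gets H$) if $V_b<L/9$, and *discard* it ($H\gets h$) otherwise; then reset $L\gets1$.

Each round uses one call to the learner and one oracle prediction, and each block uses one more prediction. Let $H_b$ denote the working history at the start of block $b$.

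**Theorem 3.1 (Simulation guarantee).** Suppose Assumption 3.1 holds, $\rho\in(0,1)$, $mn\ge T$, and
$$m\ge 2^{24}\,\frac{D_nD_T\log^2(2n)}{\rho^2}.\tag{1}$$
For every learner $\mathsf{Alg}$, Algorithm 1 is $\rho$-replicable. On every instance and for every cost $c$,
$$\mathbb E\sum_{b=1}^B\sum_{t\in I_b}c(H_b,z_t)\le32\,m\,\mathrm{Cost}_n(c).\tag{2}$$

*Proof sketch.* Appendix A contains the complete argument.

**Step 1: Deciding acceptance first.** A trial can equivalently be declared genuine with probability $1/9$ when it starts. Genuine trials draw labels from $\widehat p_b$ and are kept. The other trials use a law that makes the mixture equal to $q_b$. At the start of each block, the posterior probability of being genuine is at least $1/(9e)$. The expected cost of all trials is therefore at most $9e$ times that of the genuine ones.

**Step 2: Cost.** If genuine labels had their true means, they would form a run of $\mathsf{Alg}$. The likelihood ratio for this change has bounded second moment, which gives (2).

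**Step 3: Few trials.** In the reference execution, $L$ moves only when the synthetic oracle errs. Step 1 bounds that oracle's expected error by $\mathcal O(D_n)$, so there are $\mathcal O(D_n)$ trials in expectation.

**Step 4: Replicability.** The perturbations of $\log L$ caused by real data, summed over trials, have expectation $\mathcal O(\sqrt{D_nD_T/m})$. The probability that they change any decision is at most $5\lambda$ times this sum. ∎

**Remark 3.1 (Consequences).** The algorithm never uses $c$, so (2) holds for all costs simultaneously. With $D:=D_T$, one may take
$$m=\big\lceil2^{24}D^2\log^2(2T)/\rho^2\big\rceil,\qquad n=\lceil T/m\rceil.\tag{3}$$

- *Regret.* For $T\ge m$, a bound $C\sqrt n$ becomes $\widetilde{\mathcal O}(CD\sqrt T/\rho)$, and a logarithmic gap-dependent bound is multiplied by $\widetilde{\mathcal O}(D^2/\rho^2)$. For example, OFUL has high-probability regret $\widetilde{\mathcal O}(d\sqrt n)$ with adaptive action sets (Abbasi-Yadkori et al., 2011). RepSim gives $\widetilde{\mathcal O}(d^2\sqrt T/\rho)$, compared with $\widetilde{\mathcal O}(d^3\sqrt T/\rho)$ in Deb et al. (2026a).
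- *Safety.* If every run of length $n$ avoids unsafe actions with probability $1-\delta$, RepSim avoids them with probability at least $1-32mn\sqrt\delta$.
- *Active collection.* Model skipping an annotation as an action with uninformative feedback. Then (2) transfers a learner's annotation bound together with its regret bound.
- *Learnability.* If $D_T=o(T)$ and $\mathrm{Cost}_n(c)=o(n)$, replicable cost $o(T)$ is achievable. Indeed, for each fixed $n$, the choice $m=\lceil T/n\rceil$ satisfies (1) for all large $T$.

## 4 Replicable Contextual Dueling Bandits

We apply RepSim to a log-barrier variant of the learners of Foster and Rakhlin (2020) and Saha and Krishnamurthy (2022). Both results below hold in the dueling model and in the reward model.

**Theorem 4.1 (General function classes).** Under Assumption 3.1, for every $\rho\in(0,1)$ there is a $\rho$-replicable algorithm with
$$R_T^{\mathrm{br}}=\mathcal O\bigg(\frac{\sqrt{KTD_T^3}\,\log(2T)}{\rho}\bigg).$$
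For a finite class with $|\mathcal F|\ge2$, one may take $D_T=4\log|\mathcal F|$.

The preferences may contain cycles and need not have a Condorcet winner. For neural models, an ordinary online regression guarantee is enough.

**Theorem 4.2 (Matching lower bound).** Let $K\ge2$, $1\le d\le T$, and $\rho\in(0,\frac12]$. There are a context sequence and a class with $|\mathcal F|\le(2Kd/\rho)^d$ such that every $\rho$-replicable algorithm has, for some $f\in\mathcal F$,
$$R_T\ge c_0\min\big\{T,\ \sqrt{KTd^3}/\rho\big\},$$
where $c_0>0$ is universal. In the dueling model, all preferences in the class are Bradley–Terry.

*Proof sketch.* Both theorems are proved in Appendix B. For the lower bound, present $d$ independent problems in succession, each for $T/d$ rounds. Conditional on agreement so far, a problem with gap up to $\epsilon$ causes either regret of order $\epsilon T/d$ or disagreement with probability of order $\sqrt{Kd/T}/\epsilon$. First disagreements in different problems are disjoint events, so their probabilities add. Take $\epsilon$ of order $\sqrt{Kd^3/T}/\rho$. ∎

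Given a size bound $F\ge2KT/\rho$, choose $d=\min\{T,\lfloor\log F/\log(2KT/\rho)\rfloor\}$. The worst-case minimax regret over classes of size at most $F$ is then
$$\min\big\{T,\ \sqrt{KT\log^3F}/\rho\big\}$$
up to powers of $\log(2KT/\rho)$.

**Remark 4.1 (Optimality of the slowdown).** The base learner has $\mathrm{Cost}_n\le3\sqrt{KDn}$ (Lemma B.1). Any replicable reduction satisfying (2) with $n=\lceil T/m\rceil$ thus has regret $\mathcal O(\sqrt{KDmT})$ for $T\ge m$. For long horizons, Theorem 4.2 forces $m=\widetilde\Omega(D^2/\rho^2)$.

## 5 Replicable Bandits without a Regression Oracle

With fixed arms, an action can be repeated, and elementary shared-threshold rounding needs no model.

**Theorem 5.1 (Cubic simulation).** With fixed arms, every $n$-round algorithm can be simulated exactly and $\rho$-replicably by playing each of its actions $m$ times, for any $m\ge n^2/\rho^2$. Consequently, let $\alpha\in[0,1)$ and $T\ge\rho^{-2}$. If a class admits regret $R_t\le t^\alpha$ at each horizon $t\le T$, it admits a $\rho$-replicable algorithm with
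$$R_T\le4\,T^{(2+\alpha)/3}\rho^{-2(1-\alpha)/3}.$$

The main result of this section is that no general method does better.

**Theorem 5.2 (Cubic lower bound).** Let $\rho\in(0,\frac14]$ and $T\ge\rho^{-2}$. There is an integer $n_0=\mathcal O((\rho^2T)^{1/3}\log^2T)$ such that, for every $\epsilon\in(0,\frac14]$, some finite class of preference matrices on a fixed arm set has the following properties.

1. Each matrix has a winner that beats every other arm with probability $\frac12+\epsilon$.
2. An ordinary algorithm identifies the winner in $n_0$ duels with probability at least $1-1/T$.
3. Every $\rho$-replicable algorithm has an instance on which, with probability at least $\frac12$, it never plays the winner in $T$ rounds.

For $\alpha\in[0,1)$ and $\epsilon=\frac14(n_0+1)^{\alpha-1}$, the class admits ordinary regret at most $t^\alpha$ for all $t\le T$, while its minimax replicable regret is
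$$\Omega\big(T^{(2+\alpha)/3}\rho^{-2(1-\alpha)/3}/\log^2T\big).$$

*Proof sketch.* See Appendix C for both theorems. The arms form a lock with $d\asymp(\rho^2T)^{1/3}$ levels. Each level has two random keys, and either key gives access to informative duels at the next level. A parameter divides the signal between the keys, so one of them is always easy to learn. As the parameter varies, the first key played must switch. A level that is passed in $N$ rounds therefore causes disagreement with probability of order $N^{-1/2}$. These probabilities add across levels, so passing all levels takes order $d^3/\rho^2$ rounds. ∎

**Remark 5.1 (Exponents).** For constant $\rho$, the worst-case transformation takes $\sqrt T$ to $\widetilde\Theta(T^{5/6})$, and it takes bounded regret to $\widetilde\Theta(T^{2/3})$. The hard class depends on $T$ and $\rho$. Both of our lower bounds require replicability only on the class itself.

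## 6 Conclusion

Trajectory replicability can be added to an arbitrary bandit learner. The worst-case price is a slowdown of $\widetilde\Theta(D^2/\rho^2)$ given a regression oracle, and a cubic increase in rounds for fixed arms without one. The reduction also gives the minimax replicable regret for general contextual rewards and preferences.

Particular classes can be cheaper. For $K$-armed rewards, RepSim has slowdown $\widetilde{\mathcal O}(K^2/\rho^2)$, whereas Deb and Banerjee (2026) achieve $\widetilde{\mathcal O}(K/\rho^2)$. A characterization for each class would be valuable. We have not optimized constants or logarithms. Finally, our proof of replicability uses the oracle's accuracy, and we do not know whether the same slowdown suffices under arbitrary misspecification.

## References

- Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
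- R. Arora, O. Dekel, and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. *ICML*, 2012.
- K. Banihashem, M. Bateni, H. Esfandiari, S. Goudarzi, and M. Hajiaghayi. Replicable composition. arXiv:2604.10423, 2026.
- B. Barak, M. Braverman, X. Chen, and A. Rao. How to compress interactive communication. *STOC*, 2010.
- M. Bollini, G. Genalti, F. E. Stradi, M. Castiglioni, and A. Marchesi. Replicable constrained bandits. arXiv:2602.14580, 2026.
- M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, and J. Sorrell. Stability is stable: connections between replicability, privacy, and adaptive generalization. *STOC*, 2023.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- P. Christiano, J. Leike, T. Brown, M. Martic, S. Legg, and D. Amodei. Deep reinforcement learning from human preferences. *NeurIPS*, 2017.
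- R. Deb and A. Banerjee. The cost of replicability in stochastic bandits. arXiv:2612.00944, 2026.
- R. Deb, U. Ghai, K. Singh, and A. Banerjee. Replicable bandits with UCB based exploration. arXiv:2604.20024, 2026a.
- R. Deb, A. Saha, U. Ghai, K. Singh, and A. Banerjee. Replicable dueling bandits. arXiv:2610.20908, 2026b.
- M. Dudík, K. Hofmann, R. Schapire, A. Slivkins, and M. Zoghi. Contextual dueling bandits. *COLT*, 2015.
- H. Esfandiari, A. Kalavasis, A. Karbasi, A. Krause, V. Mirrokni, and G. Velegkas. Replicable bandits. *ICLR*, 2023.
- D. Foster and A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.
- R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. *STOC*, 2022.
- J. Komiyama, S. Ito, Y. Yoshida, and S. Koshino. Replicability is asymptotically free in multi-armed bandits. Preprint, 2024.
- A. Saha and A. Krishnamurthy. Efficient and optimal algorithms for contextual dueling bandits under realizability. *ALT*, 2022.
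- Y. Yue, J. Broder, R. Kleinberg, and T. Joachims. The $K$-armed dueling bandits problem. *Journal of Computer and System Sciences*, 2012.

## A Proofs for Replicable Simulation

### A.1 Elementary bounds

For $p,p'\in[\frac14,\frac34]$,
$$\mathrm{kl}(p\|p')\le\mathbb E_{Y\sim \mathrm{Ber}(p')}\Big(\frac{p[Y]}{p'[Y]}-1\Big)^2=\frac{(p-p')^2}{p'(1-p')}\le\frac{16}3(p-p')^2.\tag{4}$$
Also, $|\operatorname{logit}p-\operatorname{logit}p'|\le\frac{16}3|p-p'|$. Under Assumption 3.1, Jensen's inequality and the bound $u^2\le e^u$ for $u\ge0$ give
$$\mathbb E\,\mathrm{Err}\le D_\ell,\qquad\|\mathrm{Err}\|_2\le2D_\ell.\tag{5}$$

**Lemma A.1 (Square-loss forecasters).** Suppose a deterministic forecaster satisfies
$$\sum_{s\le\ell}\big[(\widehat y_s-y_s)^2-(f(z_s)-y_s)^2\big]\le r$$
for every data sequence and every $f\in\mathcal F$, where $r\ge1$. Its predictions, clipped to $[\frac14,\frac34]$, satisfy Assumption 3.1 with $D_\ell=2r$.

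*Proof.* Put $u_s:=\widehat y_s-f(z_s)$ and $S:=\sum_su_s^2$. The hypothesis says that $S-r\le2\sum_su_s(y_s-f(z_s))$. Conditional applications of Hoeffding's lemma give
$$\mathbb E\exp\Big(2\sum_su_s(y_s-f(z_s))-S/2\Big)\le1.$$
Thus $\mathbb Ee^{S/2}\le e^r$, and Jensen's inequality gives $\mathbb Ee^{S/(2r)}\le e$. Clipping cannot increase $S$. ∎

### A.2 Deciding acceptance first

Let $L_b^-$ be the value of $L$ at the start of block $b$, and let $L_b$ be its value after line 6. Put $p_b:=f(z_{t_b})$. The *reference execution* is Algorithm 1 with $p_b$ in place of $\widehat p_b$ in line 6. Its trajectory is a function of the seed and the instance.

Write $\widetilde p_b$ for $\widehat p_b$ in the real execution and for $p_b$ in the reference execution. In either one, a trial surely ends when $|\log L|\ge1$, and an update multiplies $L$ by at most $3$. Hence
$$e^{-1}<L_b^-<e,\qquad L_b<3e<9.\tag{6}$$

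Define the *coin version* of either execution as follows. At the start of each trial, draw an independent $\mathrm{Ber}(1/9)$ coin. Let $\xi_b$ be the coin of the trial containing block $b$, and call the block *genuine* if $\xi_b=1$. Given the past, draw $Y_b=y$ with probability
$$\widetilde p_b[y]\quad\text{if }\xi_b=1,\qquad\qquad\frac{9q_b[y]-L_b^-\widetilde p_b[y]}{9-L_b^-}\quad\text{if }\xi_b=0.\tag{7}$$
The second expression is a probability distribution because $9/4>3e/4$. When a trial ends, keep it exactly when its coin equals $1$. All other steps are unchanged.

The *record* consists of the actions, outcomes, marks, labels, and decisions to end or keep a trial.

**Lemma A.2 (Coin representation).** The record has the same law in an execution and in its coin version. For every cost $c$, the variables $c_b:=c(H_b,z_{t_b})$ satisfy
$$\mathbb E[L_b^-c_b]=9\,\mathbb E[\xi_bc_b].\tag{8}$$

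*Proof.* We show by induction over the operations of the coin version that, given the record so far, the current coin equals $1$ with probability $L/9$. This holds when a trial starts. The conditional laws of actions, outcomes, marks, and ending decisions do not depend on the coin. These operations therefore leave the posterior unchanged and have the same laws as in the execution.

At a label, (7) shows that $Y_b=y$ has conditional probability
$$\frac{L_b^-}9\widetilde p_b[y]+\frac{9q_b[y]-L_b^-\widetilde p_b[y]}9=q_b[y],$$
as in line 5. By Bayes' rule, the new posterior is $L_b^-\widetilde p_b[y]/(9q_b[y])=L_b/9$. If the trial ends, it is thus kept with conditional probability $L_b/9$, as in line 7. This proves equality of the laws.

Finally, $c_b$ is determined by the record through the mark $t_b$. At that point the posterior is $L_b^-/9$, which gives (8). ∎

**Lemma A.3 (Genuine blocks form a run).** Suppose that genuine labels in a coin version are drawn from $\mathrm{Ber}(p_b)$, with any rule for the other labels. Then the pairs $(z_{t_b},Y_b)$ from genuine blocks form an initial segment of a run of $\mathsf{Alg}$ of length $n$. In each genuine block, $H_b$ is the preceding history of that run.

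*Proof.* Exactly the genuine trials are kept. In a genuine block, $H_b$ therefore lists the pairs from all earlier genuine blocks.

The mark is independent of everything preceding it, so we may draw it at the start of its block without changing the joint law. Whether the block is genuine is also determined at its start. Given the entire past, the marked action then has law $\mathsf{Alg}(\cdot\mid H_b,x_{t_b})$, and a genuine label has law $\mathrm{Ber}(p_b)$.

There are at most $B\le n$ genuine blocks. If block $B$ is genuine, draw a label for it from $\mathrm{Ber}(p_B)$. Continue the genuine history to length $n$ with arbitrary contexts, actions from $\mathsf{Alg}$, and true labels. The tower property gives both conditions in the definition of a run. ∎

### A.3 The cost bound

*Proof of (2).* Let $\mathbb P$ be the law of the coin version of the real execution. Define $\mathbb G$ by making one change: genuine labels are drawn from $\mathrm{Ber}(p_b)$. Then
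$$\Lambda:=\frac{d\mathbb P}{d\mathbb G}=\prod_{b<B:\ \xi_b=1}\frac{\widehat p_b[Y_b]}{p_b[Y_b]}.$$

Write one factor as $1+u$. We have $u\in[-\frac23,2]$, so $(1+u)^4\le1+4u+18u^2$. Under $\mathbb G$, the conditional mean of $u$ is zero. By (4), the conditional fourth moment of the factor is at most $1+96(\widehat p_b-p_b)^2$.

Now average over the mark, conditional on everything through the last outcome of block $b$. The fourth moment is at most
$$\exp\Big(\frac{96}m\sum_{t\in I_b}(\widehat f_t-f(z_t))^2\Big).$$
Iterating gives $\mathbb E_{\mathbb G}[\Lambda^4e^{-96\,\mathrm{Err}/m}]\le1$, where $\mathrm{Err}$ is the oracle's error on the real history. That history is an $f$-process under $\mathbb G$, and $m\ge96D_T$. Cauchy–Schwarz and Assumption 3.1 yield
$$\mathbb E_{\mathbb G}\Lambda^2\le\big(\mathbb E_{\mathbb G}e^{96\,\mathrm{Err}/m}\big)^{1/2}\le e^{1/2}.$$

By uniformity of the marks, (6), and (8),
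$$\mathbb E\sum_b\sum_{t\in I_b}c(H_b,z_t)\le m\,\mathbb E\sum_bc_b\le9em\,\mathbb E_{\mathbb G}\Big[\Lambda\sum_b\xi_bc_b\Big].$$
Under $\mathbb G$, Lemma A.3 and nonnegativity of $c$ give $\|\sum_b\xi_bc_b\|_2\le\mathrm{Cost}_n(c)$. A second application of Cauchy–Schwarz bounds the last display by $9e^{5/4}m\,\mathrm{Cost}_n(c)\le32m\,\mathrm{Cost}_n(c)$. ∎

### A.4 Reference execution and trajectory agreement

All variables in this subsection belong to the reference execution, and sums over blocks range over $b<B$. Let $v_b:=p_b-q_b$, and let $J$ be the number of trials started.

**Lemma A.4 (Few trials).** $\mathbb E\sum_bv_b^2\le25D_n$ and $\mathbb EJ\le900D_n$.

*Proof.* Apply (8) with $c(h,z)=(\mathsf{Or}(h,z)-f(z))^2$. By Lemma A.3 and (5),
$$\mathbb E\sum_bL_b^-v_b^2=9\,\mathbb E\sum_b\xi_bv_b^2\le9D_n.\tag{9}$$
The first claim follows from (6) and $9e<25$.

Since $Y_b\sim\mathrm{Ber}(q_b)$, the increment $L_b-L_b^-$ has conditional mean zero. By (4) and (6), its conditional second moment is at most $\frac{16e}3L_b^-v_b^2$. Hence (9) gives
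$$\mathbb E\sum_b\big[(L_b-1)^2-(L_b^--1)^2\big]\le48eD_n.$$
Within each trial, this sum telescopes to the final value of $(L-1)^2$. A trial ending with $|\log L|>\frac12$ contributes at least $(1-e^{-1/2})^2>0.15$. The expected number of such trials is therefore at most $870D_n$.

When $|\log L_b|\le\frac12$, the ending probability is at most $e^{-\lambda/2}=1/(2n)$. The expected number of these endings is at most $\frac12$. One further trial is unfinished, so $\mathbb EJ\le870D_n+\frac32\le900D_n$. ∎

Couple one real execution with the reference execution by using the same seed and the same independent uniforms $Z_t$, with $O_t=\mathbf 1\{Z_t<f(z_t)\}$ in each. Let the reference execution also compute $\widehat f_t$ and $\widehat p_b$ from its outcomes, without acting on them. Let $\widehat L_b$ be the product of $\widehat p_{b'}[Y_{b'}]/q_{b'}[Y_{b'}]$ over the blocks $b'\le b$ of its current trial. Define
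$$W_b:=\log(\widehat L_b/L_b),\qquad W_j^*:=\max_{b<B\text{ in trial }j}|W_b|,\qquad\sigma:=\sqrt{D_nD_T/m}\le1.$$
An empty maximum is zero.

**Lemma A.5 (Total perturbation).** $\mathbb E\sum_{j\le J}W_j^*\le192\sigma$.

*Proof.* Put $\eta_b:=\widehat p_b-p_b$ and $\kappa_b:=\operatorname{logit}\widehat p_b-\operatorname{logit}p_b$, so that $|\kappa_b|\le\frac{16}3|\eta_b|$. Every block $b<B$ has $m$ rounds and a uniform mark. Thus (5) gives $\mathbb E\sum_b\eta_b^2\le D_T/m$.

Within a trial, $W$ starts from zero and has increments
$$\log\frac{\widehat p_b[Y_b]}{p_b[Y_b]}=-\mathrm{kl}(p_b\|\widehat p_b)-\kappa_bv_b+\kappa_b(Y_b-q_b).$$
By (4), Cauchy–Schwarz, and Lemma A.4,
$$\mathbb E\sum_b\big(\mathrm{kl}(p_b\|\widehat p_b)+|\kappa_bv_b|\big)\le\tfrac{16}3(\sigma^2+5\sigma)\le32\sigma.$$

The last terms are martingale differences with conditional variances at most $\kappa_b^2/4$. Let $N_j$ be the largest absolute partial sum of these terms in trial $j$. Both $\kappa_b$ and the trial containing $b$ are known before $Y_b$ is drawn, so Doob's $L^2$ inequality applies for each $j$. Summing over $j$,
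$$\mathbb E\sum_jN_j^2\le\mathbb E\sum_b\kappa_b^2\le\big(\tfrac{16}3\big)^2\frac{D_T}m.$$
Consequently,
$$\mathbb E\sum_{j\le J}N_j\le(\mathbb EJ)^{1/2}\Big(\mathbb E\sum_jN_j^2\Big)^{1/2}\le160\sigma.$$
Adding the two contributions proves the lemma. ∎

*Proof of replicability in Theorem 3.1.* Call block $b$ *bad* if using $\widehat L_b$ in place of $L_b$ in line 7 would change the decision to continue, keep, or discard. If no block is bad, induction over blocks shows that the real and reference executions have the same synthetic histories, actions, and outcomes.

Condition on everything before $U_b,V_b$, and suppose $|W_b|\le1/\lambda$. The function $\log\phi$ is $\lambda$-Lipschitz in $\log L$. Also, $\lambda\ge1$, and $e^u-1\le2u$ on $[0,1]$. Using (6), the conditional probability that $b$ is bad is at most
$$|\phi(\widehat L_b)-\phi(L_b)|+\phi(L_b)\frac{|\widehat L_b-L_b|}9\le4\lambda|W_b|\,\phi(L_b).$$
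The factor $\phi(L_b)$ is the conditional probability that the trial ends at $b$. Each trial ends at most once, so $\mathbb E\sum_b|W_b|\phi(L_b)\le\mathbb E\sum_jW_j^*$.

By Markov's inequality, the probability that some $|W_b|$ exceeds $1/\lambda$ is at most $\lambda\,\mathbb E\sum_jW_j^*$. Lemma A.5 and (1) now give
$$\Pr(\text{some block is bad})\le5\lambda\cdot192\sigma=1920\,\sigma\log(2n)<\rho/2.$$
The reference trajectory depends only on the seed and the instance, so it is common to both real executions. A union bound completes the proof. ∎

## B Proofs for Contextual Rewards and Preferences

### B.1 Upper bound

The next lemma follows the arguments of Foster and Rakhlin (2020) and Saha and Krishnamurthy (2022). We include a proof because we need a second-moment bound.

**Lemma B.1 (Base learner).** Under Assumption 3.1, there is a learner that draws its arms from a distribution $\pi=\pi(h,x)$ on $[K]$ such that $c(h,z):=\max_k(G_x\pi)_k$ is a cost with $\mathrm{Cost}_n(c)\le3\sqrt{KD_nn}$.

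*Proof.* Form a skew-symmetric estimate of $G=G_x$ by
$$\widehat G(i,j):=\begin{cases}\frac12\big(\mathsf{Or}(h,(x,i,j))-\mathsf{Or}(h,(x,j,i))\big)&\text{in the dueling model},\\ \mathsf{Or}(h,(x,i))-\mathsf{Or}(h,(x,j))&\text{in the reward model}.\end{cases}$$
Let $\gamma:=\sqrt{Kn/D_n}$. For $v$ in the simplex, the function $u\mapsto u^\top\widehat Gv+\gamma^{-1}\sum_k\log u_k$ has a unique maximizer over the simplex. This maximizer is interior and continuous in $v$, so Brouwer's theorem gives a fixed point $\pi$.

The first-order conditions say that $(\widehat G\pi)_k+1/(\gamma\pi_k)$ does not depend on $k$. Averaging over $k\sim\pi$ and using $\pi^\top\widehat G\pi=0$ shows that its value is $K/\gamma$. The learner draws two independent arms from $\pi$ in the dueling model, and one in the reward model.

We have $c\ge\pi^\top G\pi=0$. Put $E:=G-\widehat G$. The inequality $E_{kj}\le1/(\gamma\pi_k)+\gamma\pi_kE_{kj}^2/4$ gives, for every $k$,
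$$(G\pi)_k\le\frac K\gamma+\frac\gamma4\sum_{i,j}\pi_i\pi_jE_{ij}^2.$$
In step $s$ of a run, let $X_s$ be the oracle's squared error, and let $\mu_s:=\mathbb E[X_s\mid h_{s-1},x_s]$. In both models the double sum is at most $2\mu_s$. The total cost is therefore at most $Kn/\gamma+\gamma A_n/2$, where $A_s:=\sum_{r\le s}\mu_r$.

Since $A_s$ is determined by $(h_{s-1},x_s)$,
$$\mathbb EA_n^2\le2\,\mathbb E\sum_sA_s\mu_s=2\,\mathbb E\sum_sA_sX_s\le2\|A_n\|_2\|\mathrm{Err}\|_2.$$
By (5), $\|A_n\|_2\le4D_n$. Thus $\mathrm{Cost}_n(c)\le Kn/\gamma+2\gamma D_n=3\sqrt{KD_nn}$. ∎

*Proof of Theorem 4.1.* Run RepSim with this learner and the parameters (3), taking $D_n=D_T=D$. It is $\rho$-replicable by Theorem 3.1.

For $t\in I_b$, the conditional mean of $r_t(k)$ given the real history and $H_b$ is $(G_{x_t}\pi)_k$. By convexity of the maximum, $R_T^{\mathrm{br}}$ is at most the left side of (2). If $m\le T$, then $n\le2T/m$ and
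$$R_T^{\mathrm{br}}\le96m\sqrt{KDn}\le96\sqrt{2KDmT},$$
which is the claimed bound. If $m>T$, the same bound follows from $R_T^{\mathrm{br}}\le T$. ∎

### B.2 Restarting after agreement

Both lower bounds draw an instance from a product prior on $\omega=(\omega_1,\dots,\omega_d)$, independently of the seed, and divide an execution into stages. The *prefix* of stage $j$ is the sequence of actions chosen before that stage starts. Let $\mathcal M_j$ be the event that both executions reach stage $j$ with the same prefix. A *stage strategy* is a randomized rule for continuing the interaction whose initial randomness is independent of $\omega_{\ge j}$.

**Lemma B.2 (Restart).** Suppose that, given the seed, the probability of reaching stage $j$ with any specified prefix and earlier outcomes depends on $\omega$ only through $\omega_{<j}$. Condition on $\mathcal M_j$, the seed, $\omega_{<j}$, and the common prefix. Then $\omega_{\ge j}$ has its prior law. Given $\omega_{\ge j}$, the two continuations are independent executions of one stage strategy.

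*Proof.* Given the seed and $\omega$, the executions are independent and identically distributed. Conditioning each on the same prefix preserves this property. By hypothesis, neither the probability of that prefix nor the conditional law of the earlier outcomes depends on $\omega_{\ge j}$. The first fact shows that $\omega_{\ge j}$ retains its prior. The second defines the stage strategy: privately sample the earlier outcomes from their conditional law, and continue the algorithm. ∎

### B.3 Lower bound

Set
$$N:=\lfloor T/d\rfloor,\qquad M:=\max\Big\{1,\Big\lfloor\frac d{360\rho}\Big\rfloor\Big\},\qquad\epsilon:=\min\Big\{\frac14,\frac M{48}\sqrt{\frac KN}\Big\}.$$
Stage $j\in[d]$ consists of $N$ consecutive rounds with context $j$. Any remaining rounds use a context at which all means are $\frac12$.

The parameter of stage $j$ is $\omega_j=(k,\theta)$, with independent components. The arm $k$ is uniform on $[K]$. The gap $\theta$ equals $\epsilon$ with probability $\frac12$, and otherwise is uniform on $\{0,\epsilon/M,\dots,(M-1)\epsilon/M\}$.

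In the reward model, arm $k$ has mean $\frac12+\theta$ and all other arms have mean $\frac12$. In the dueling model, $k$ beats every other arm with probability $\frac12+\theta$ and all remaining duels are fair. This is a Bradley–Terry model with one raised utility. The class has size at most $(K(M+1))^d\le(2Kd/\rho)^d$.

**Lemma B.3 (One stage).** Fix a stage strategy. Under the prior, let $r$ be its expected regret. Let $\delta$ be the probability that two independent executions with the same parameter choose different action sequences. Then
$$\frac{64\,r}{\epsilon N}+10M\,\mathbf 1\{M\ge3\}\,\delta\ge\frac19.$$

*Proof.* Let $S_k$ count the occurrences of $k$ among the $2N$ entries $i_t,j_t$ of the stage. Under $(k,\theta)$, the regret is $\theta(2N-S_k)/2$. Define $g_k(\theta):=\Pr_{k,\theta}(S_k>3N/K)$.

To determine this event, stop as soon as an action makes the count exceed $3N/K$, before observing its outcome. At most $3N/K$ observed outcomes then involve arm $k$. The chain rule, (4), and Pinsker's inequality give
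$$|g_k(\theta)-g_k(\theta')|\le\sqrt{8N/K}\,|\theta-\theta'|.$$
Hence $g_k$ changes by at most $1/16$ between adjacent grid points.

At $\theta=0$, the law of the execution does not depend on $k$. Since $\sum_kS_k=2N$, we have $\sum_kg_k(0)\le2K/3$. At least $K/9$ arms therefore satisfy $g_k(0)\le3/4$. Fix such an arm.

If $g_k(\epsilon)\le7/8$, then at $\theta=\epsilon$ the regret is at least $\epsilon N/4$ with probability at least $1/8$, because $3N/K\le3N/2$. The expected regret conditional on $k$ is at least $\epsilon N/64$.

If $g_k(\epsilon)>7/8$, then $M\ge3$, and some grid point below $\epsilon$ has $g_k\in[13/16,7/8]$. At that point, two executions differ with probability at least $2g_k(1-g_k)\ge7/32$. The point has prior mass $1/(2M)$, so the disagreement probability conditional on $k$ is at least $1/(10M)$.

Averaging over $k$ proves the lemma. ∎

*Proof of Theorem 4.2.* The rounds before stage $j$ involve only $\omega_{<j}$, so Lemma B.2 applies. Apply Lemma B.3 under its conditioning, integrate over $\mathcal M_j$, and sum over $j$.

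Regret is nonnegative in every round. The events that the first disagreement occurs in stage $j$ are disjoint and have total probability at most $\rho$. Also, $\Pr(\mathcal M_j)\ge1-\rho\ge\frac12$. The prior-averaged regret $\overline R$ thus satisfies
$$\frac{64\,\overline R}{\epsilon N}+10M\,\mathbf 1\{M\ge3\}\,\rho\ge\frac d{18}.$$
The second term is at most $d/36$, so $\overline R\ge\epsilon Nd/2304$. The bounds $T/2\le Nd\le T$ and $M\ge d/(720\rho)$ now give the theorem. ∎

## C Proofs for Fixed Arms

### C.1 Cubic simulation

*Proof of Theorem 5.1.* Run the given algorithm with the shared seed. When it requests action $a$, play $a$ for $m$ rounds and let $\overline O$ be the average outcome. Return the label $\mathbf 1\{U<\overline O\}$, where $U$ is a fresh shared uniform. Given the past, this label has law exactly $\mathrm{Ber}(f(a))$.

If two executions have returned the same labels so far, their next labels differ with probability
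$$\mathbb E\big|\overline O^{(1)}-\overline O^{(2)}\big|\le2\,\mathbb E\big|\overline O-f(a)\big|\le1/\sqrt m.$$
The total disagreement probability is at most $n/\sqrt m\le\rho$.

For the regret bound, take $n=\lfloor(\rho^2T)^{1/3}\rfloor$ and $m=\lceil T/n\rceil\ge n^2/\rho^2$, and stop at time $T$. Then $R_T\le mn^\alpha\le2Tn^{\alpha-1}\le4T(\rho^2T)^{(\alpha-1)/3}$. ∎

### C.2 The hard class

Set
$$d:=\big\lceil300(\rho^2T)^{1/3}\big\rceil,\quad N:=\lceil128T/d\rceil,\quad M:=\lceil2\sqrt N\rceil,\quad k:=\lceil\log_2(24(N+1))\rceil.$$
The assumptions on $\rho$ and $T$ give $128\le d\le128T$. Hence $N\le256T/d$ and $M\le3\sqrt N\le48\sqrt{T/d}$.

**Parameters.** Level $j\in[d]$ has parameter $\omega_j=(s_j^0,s_j^1,\theta_j)$, with all components independent. The *keys* $s_j^0,s_j^1$ are uniform on $\{\pm1\}^k$. The weight $\theta_j$ equals $1$ with probability $\frac12$, and otherwise is uniform on $\{0,1/M,\dots,(M-1)/M\}$. Define
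$$v_j:=\big((1-\theta_j)s_j^0,\ \theta_js_j^1\big)\in[-1,1]^{2k},\qquad v_{d+1}:=(s_1^0,\dots,s_d^0)\in\{\pm1\}^{dk}.$$

**Arms.** A *list* is a sequence $u$ of at most $d$ strings in $\{\pm1\}^k$. It is *valid* if $u_j\in\{s_j^0,s_j^1\}$ for every $j\le|u|$. The arm set does not depend on $\omega$. It contains:

- a reference arm $\circ$, whose list is empty;
- a *probe* $(u,i)$ for each list $u$ and each coordinate index $i$ of $v_{|u|+1}$;
- a *candidate* for each list of length $d$.

The *depth* of an arm is the length of the longest valid prefix of its list.

**Preferences.** The winner is the candidate $(s_1^0,\dots,s_d^0)$. It has depth $d$ and beats every other arm with probability $\frac12+\epsilon$. If $u$ is valid, the probe $(u,i)$ beats $\circ$ with probability $\frac12+\frac14(v_{|u|+1})_i$. Reverse duels have the complementary probabilities, and all other duels are fair.

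**Lemma C.1 (Ordinary learning).** The winner can be identified with probability at least $1-1/T$ using $n_0:=3dk\lceil512\log(6dkT)\rceil$ duels.

*Proof.* Start with the empty list. Given a valid list of length $j-1$, duel each of its probes against $\circ$ a total of $\lceil512\log(6dkT)\rceil$ times. By Hoeffding's inequality, each coordinate of $v_j$ is estimated with error below $1/8$, except with probability $1/(3dkT)$.

For $j\le d$, one half of $v_j$ has coordinates of magnitude at least $\frac12$. Choose the half whose first coordinate has the larger estimated magnitude. If the estimates are accurate, its coordinates have magnitude above $\frac14$, so their estimated signs form a key. Append this key to the list.

At $j=d+1$, the estimated signs name the winner. A union bound over the $3dk$ coordinates proves the claim. ∎

### C.3 The replicable lower bound

Let $\tau_j$ be the first round in which an arm of depth at least $j$ is played, or $\infty$ if there is no such round. Thus $1=\tau_0\le\tau_1\le\dots\le\tau_d$. Stage $j\in[d]$ starts in round $\tau_{j-1}$, after the pair is chosen and before its outcome is seen.

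Whether an arm has depth at least $j-1$ is determined by $\omega_{<j}$. The law of a duel between arms of depth below $j-1$ is also determined by $\omega_{<j}$. Hence Lemma B.2 applies.

For an execution that reaches stage $j$, inspect the arms played in rounds $\tau_{j-1},\dots,\min\{T,\tau_{j-1}+N\}$ in order, reading each pair from left to right. If none has depth at least $j$, put $X_j=\bot$. Otherwise take the first such arm, and put $X_j=1$ if its $j$th string equals $s_j^1$ and $X_j=0$ if not.

**Lemma C.2 (One level).** Under the conditioning of Lemma B.2,
$$\frac12\le4\Pr\big(X_j^{(1)}=\bot\big)+6M\Pr\big(X_j^{(1)}\ne X_j^{(2)}\big).$$

*Proof.* Run the stage strategy for at most $N$ outcomes in a modified environment, in which every duel involving a list of length at least $j$ is fair. The modified execution can be coupled with the true one through the first choice of an arm of depth at least $j$. Indeed, until then every such list is invalid, and the winner has not been played. The value of $X_j$ is therefore unchanged. The modified execution depends on $\omega_{\ge j}$ only through $v_j$, and it chooses at most $2(N+1)$ arms.

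For fixed keys, let $g(\theta):=\Pr(X_j=1\mid s_j^0,s_j^1,\theta_j=\theta)$. Changing $\theta$ to $\theta'$ changes each outcome probability by at most $|\theta-\theta'|/4$. The chain rule, (4), and Pinsker's inequality give $|g(\theta)-g(\theta')|\le\sqrt{N/6}\,|\theta-\theta'|$. Thus $g$ changes by less than $\frac14$ between adjacent grid points.

If $g(0)\le\frac14$ and $g(1)>\frac12$, some grid point $\theta<1$ has $g(\theta)\in[\frac14,\frac12]$. For every pair of keys, it follows that
$$1\le4g(0)+2\big(1-g(1)\big)+\frac83\sum_{\theta<1}2g(\theta)\big(1-g(\theta)\big).\tag{10}$$
We now average each term over the keys.

At $\theta=0$, the modified execution is independent of $s_j^1$. The event $X_j=1$ requires guessing this key, so $\mathbb Eg(0)\le2(N+1)2^{-k}\le1/12$.

At $\theta=1$, the same argument for $s_j^0$ shows that $X_j=0$ has probability at most $1/12$. Since $\theta=1$ has prior mass $\frac12$,
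$$\mathbb E[1-g(1)]\le\tfrac1{12}+2\Pr(X_j=\bot).$$

Each grid point $\theta<1$ has prior mass $1/(2M)$, and the executions are conditionally independent. The expected sum in (10) is thus at most $2M\Pr(X_j^{(1)}\ne X_j^{(2)})$. Substituting these three bounds into (10) proves the lemma. ∎

*Proof of Theorem 5.2.* The construction and Lemma C.1 give the first two properties, with $n_0=\mathcal O((\rho^2T)^{1/3}\log^2T)$.

For the third, suppose that a $\rho$-replicable algorithm has $\Pr(\tau_d\le T)\ge\frac12$ under the prior. Then $\Pr(\mathcal M_j)\ge\frac12-\rho\ge\frac14$ for every $j\le d$.

On $\mathcal M_j\cap\{X_j^{(1)}\ne X_j^{(2)}\}$, the trajectories differ by round $\min\{T,\tau_j^{(1)}\}$, so no later event $\mathcal M_{j'}$ occurs. These events are therefore disjoint, and their probabilities sum to at most $\rho$.

If stage $j$ is reached and $X_j=\bot$, then either $\tau_j=\infty$ or $\tau_{j-1}+N<\tau_j\le T$. In one execution, this happens for at most $1+T/N$ stages.

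Integrating Lemma C.2 over $\mathcal M_j$ and summing over $j$ gives
$$\frac d8\le4\Big(1+\frac TN\Big)+6M\rho\le\frac d{16}+288\rho\sqrt{T/d}.$$
This implies $d^3\le4608^2\rho^2T<300^3\rho^2T$, contradicting the choice of $d$. Hence $\Pr(\tau_d\le T)<\frac12$ under the prior, and therefore on some instance. The winner has depth $d$, so the third property follows.

On that instance, $R_T\ge\epsilon T/2$. The ordinary algorithm of Lemma C.1, followed by self-duels of its output, has $R_t\le\epsilon\min\{t,n_0+1\}$ for every $t\le T$. For $\epsilon=\frac14(n_0+1)^{\alpha-1}$, this is at most $t^\alpha$, while
$$\frac{\epsilon T}2=\Omega\bigg(\frac{T^{(2+\alpha)/3}\rho^{-2(1-\alpha)/3}}{\log^2T}\bigg).\qquad∎$$
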